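# Equidistributed side observations in bandit problems: how even is too even?

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the side observations of a two-armed bandit take finitely many values, their even distribution can keep the expected number of inferior pulls bounded. This paper shows that when they fill a continuum, too much evenness destroys this benefit. For Gaussian rewards whose means are affine in a side observation from $[0,1]^p$, a series test on the half-space discrepancy locates the transition exactly. If the discrepancy is $O((\log^3 t/t)^{(p+1)/(4p)})$, then every rule makes at least $t^{1/2-o(1)}$ expected inferior pulls along a subsequence, at almost every configuration whose best arm depends on the side observation. If $\log^3 t$ is replaced by $\log^{3+\varepsilon}t$, there are sequences for which the expected number is bounded at almost every such configuration. For regret, the critical power of the logarithm is 2. The proof uses an almost everywhere necessary and sufficient condition for bounded loss that requires no independence, gap or margin. The smallest possible Hausdorff dimension of the exceptional configurations is also determined.

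*Keywords:* Two-armed bandit; Side information; Inferior sampling time; Bounded regret; Evenly distributed; Discrepancy; Hausdorff dimension

## 1. Introduction

In a two-armed bandit problem, a player chooses an arm $\phi_t\in\{1,2\}$ at each time $t$ and sees only that arm's reward. The reward distributions depend on an unknown configuration $C=(\theta_1,\theta_2)$. The *inferior sampling time* $T_{\inf}(t)$ counts the pulls, up to time $t$, of an arm with strictly smaller mean. The *regret* $R_C(t)$ is the expected reward lost through these pulls.

### 1.1. Bounded inferior sampling time

A rule is *uniformly good* if $\mathsf E_C\{T_{\inf}(t)\}=o(t^a)$ for every $C$ and $a>0$. Lai and Robbins [12] proved that in the classical problem such rules need at least order $\log t$ inferior pulls.

Woodroofe [20] allowed the player to see a side observation $X_t$, on which the means depend, before each choice. If the best arm changes with $X_t$, pulling the apparently best arm can yield information about both arms. Wang, Kulkarni and Poor used this effect for i.i.d. side observations [19], and then for general processes.

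**Theorem 1.1** [18, Theorem 4.1]. *Let $X_t$ take finitely many values, and let each arm be best at some value under every configuration. Suppose each value has a positive level below which its relative frequency spends finite expected time. Under the regularity conditions of [18], some rule has bounded $\mathsf E_C\{T_{\inf}(t)\}$ for every $C$.*

The theorem treats i.i.d., Markov and periodic sequences alike. Accordingly, [18] attributes the benefit of side observations to their even distribution.

### 1.2. Bandit problems with continuous side information

Later work on bounded regret has mainly concerned i.i.d. side observations. In linear models, Hao, Lattimore and Szepesvári [10] obtained it from a spanning condition. Papini et al. [17] showed that such a condition is necessary and sufficient when the gaps between arms are bounded below.

With a continuum of side observations, the gaps may vanish. In Woodroofe's model, Goldenshluger and Zeevi [8] obtained bounded inferior sampling time when the probability of a gap below $u$ is $O(u^a)$ with $a>2$. They also proved a minimax lower bound of order $\sqrt t$ for $a=1$. The linear model used here has logarithmic minimax regret under similar assumptions [9]; see also [3].

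This suggests testing the principle of [18] on a continuum, where evenness is measured by discrepancy.

> Can a sequence of side observations be equidistributed and still allow bounded inferior sampling time? If so, how evenly distributed can it be?

To our knowledge, this question has not been considered. Minimax bounds do not answer it, because the worst configuration may change with the horizon. We work at Lebesgue almost every fixed configuration, as in Le Cam's treatment of superefficiency [13]. Section 5 shows that an exceptional set is unavoidable.

### 1.3. Examples of equidistributed side information

Let $X_t\in[0,1]$, and let the mean rewards be two unknown lines that cross in $(0,1)$. All three sequences below have the uniform limiting distribution. Each assertion holds for almost every such pair of lines.

**Example 1.** If $X_t$ is i.i.d. uniform, every rule has unbounded regret, and its expected inferior sampling time is not $O(t^a)$ for any $a<1/2$.

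**Example 2.** The same holds for $X_t=t\vartheta \bmod 1$, for every irrational $\vartheta$.

**Example 3.** Fix $a>0$. For $2^k<t\le2^{k+1}$ and $k\ge1$, let $X_t$ cycle through $\lceil(2^k/k^a)^{1/2}\rceil$ equally spaced points.

- If $a\le2$, the conclusions of Example 1 hold.
- If $2<a\le3$, bounded regret is achievable, but the conclusion about inferior sampling time still holds.
- If $a>3$, bounded expected inferior sampling time is achievable.

Section 2 specifies the model. Section 3 gives the criterion for arbitrary side observation processes. Section 4 contains the main result, which shows that the transitions in Example 3 are the best possible and finds their counterparts in every dimension. Section 5 treats the exceptional configurations, and Section 6 concludes. The proofs are in the appendices.

## 2. Formulations

### 2.1. Side information

Let $\mathbf X=[0,1]^p$, $d=p+1$ and $f(x)=(1,x)\in\mathbb R^d$. Under $C=(\theta_1,\theta_2)\in\mathbb R^{2d}$, the rewards are

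$$Y_t^i=\langle\theta_i,f(X_t)\rangle+\varepsilon_t^i .$$

The $\varepsilon_t^i$ are independent standard Gaussian variables, independent of $\{X_\tau\}$. As in Sections 4–6 of [18], the law of $\{X_\tau\}$ does not depend on $C$.

Rules may be randomized. Our lower bounds hold even if the player sees the entire path of $\{X_\tau\}$ in advance. Our scheme uses neither its future nor its law.

Write $\theta_1-\theta_2=(-b,v)$, with $b\in\mathbb R$ and $v\in\mathbb R^p$. The difference between the means is

$$\Delta_C(x)=\langle v,x\rangle-b.$$

Let $A_t$ be the event that a strictly inferior arm is pulled at time $t$. Then

$$T_{\inf}(t)=\sum_{\tau\le t}1_{A_\tau},\qquad R_C(t)=\sum_{\tau\le t}\mathsf E_C\{|\Delta_C(X_\tau)|1_{A_\tau}\}.$$

A *fiber* is a set of configurations obtained by fixing $(\theta_2,v)$ and varying $b$.

**Definition 2.1** (*Implicitly revealing* [18]). A configuration $C$ is implicitly revealing if $\Delta_C$ takes both signs on $\mathbf X$. The open set of such configurations is denoted by $\mathcal R$.

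Equivalently, $v\ne0$ and $b$ lies in the interior $J_v$ of $\{\langle v,x\rangle:x\in\mathbf X\}$.

### 2.2. Even distribution properties

The first property adapts even distribution in probability series [18, Definition 2.2] to vector parameters.

**Definition 2.2** (*Evenly distributed at $C$*). The process $\{X_\tau\}$ is evenly distributed at $C$ if there is $\gamma>0$ such that, for both choices of sign,

$$\sum_{t\ge1}\mathsf P\Big(\lambda_{\min}\Big(\sum_{\tau\le t}f(X_\tau)f(X_\tau)^{\mathsf T}1\{\pm\Delta_C(X_\tau)\ge\gamma\}\Big)<\gamma t\Big)<\infty .$$

Here $\lambda_{\min}$ is the smallest eigenvalue. The second property is quantitative.

**Definition 2.3** (*Discrepancy*). Let $\lambda$ be the uniform distribution on $\mathbf X$. For a probability measure $\mu$ on $\mathbf X$, put

$$D(\mu)=\sup_H|\mu(H)-\lambda(H)|,$$

where $H$ ranges over half-spaces. Write $D_t$ for the discrepancy of the empirical measure of $X_1,\dots,X_t$. A sequence is *equidistributed* if $D_t\to0$.

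**Remark.** A deterministic equidistributed sequence is evenly distributed at every $C\in\mathcal R$. Indeed, its empirical measures converge weakly to $\lambda$ by the Cramér–Wold theorem. The matrices in Definition 2.2, divided by $t$, therefore converge to $\int_{\{\pm\Delta_C\ge\gamma\}}ff^{\mathsf T}\,d\lambda$. These limits are positive definite for small $\gamma$, and they increase as $\gamma$ decreases.

## 3. Arbitrary side observations

After $t$ pulls, the hyperplane $\Delta_C=0$ can be located to within about $t^{-1/2}$. The following series counts the side observations that come this close to it.

**Definition 3.1** (*Separated configuration*). For $\alpha\ge0$ and $c>0$, let

$$S_{\alpha,c}(C)=\sum_{t\ge1}t^{-\alpha}\,\mathsf E\big\{e^{-ct\Delta_C(X_t)^2}\big\}.$$

Call $C$ *$\alpha$-separated* if $S_{\alpha,c}(C)<\infty$ for every $c>0$.

### 3.1. Lower bound

**Theorem 3.1.** *Fix any process $\{X_\tau\}$, any rule and any $\alpha\ge0$. The following hold for almost every $C$.*

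(a) *If $\sum_t t^{-\alpha}\mathsf P_C(A_t)<\infty$, then $C$ is $\alpha$-separated.*

(b) *If $R_C(t)$ is bounded, then $C$ is $\frac12$-separated.*

(c) *If $S_{\alpha,1}(C)<\infty$, then $C$ is $\alpha$-separated.*

When the arms nearly tie, a rule can protect the configurations on one side of the tie only by erring on the other side. A set of positive measure has points on both sides of the ties near its density points, so this protection cannot help on such a set. Appendix A gives the proof.

### 3.2. Scheme achieving the lower bound

Write $f_t=f(X_t)$, and define

$$V_i(t)=\mathrm{Id}+\sum_{\tau\le t:\,\phi_\tau=i}f_\tau f_\tau^{\mathsf T},\qquad \hat\theta_i(t)=V_i(t)^{-1}\sum_{\tau\le t:\,\phi_\tau=i}f_\tau Y_\tau^i .$$

**Algorithm 1** (*The choice of $\phi_t$*)

1. If $f_t^{\mathsf T}V_i(t-1)^{-1}f_t>1/\log^2(t+2)$ for some $i$, pull the first such arm. Call this a *forced* pull.
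2. Otherwise, pull an arm maximizing $\langle\hat\theta_i(t-1),f_t\rangle$.

Like [18, Algorithm 2], this is a myopic rule with a safeguard. The form of the safeguard comes from selective sampling [7].

**Theorem 3.2.** *Suppose $\{X_\tau\}$ is evenly distributed at $C$, and use Algorithm 1. If $C$ is $\alpha$-separated, then $\sum_t t^{-\alpha}\mathsf P_C(A_t)<\infty$. If $C$ is $\frac12$-separated, then $R_C(t)$ is bounded.*

The proof is in Appendix B. Combining the two theorems gives an exact criterion.

**Corollary 3.1.** *At almost every $C$ at which $\{X_\tau\}$ is evenly distributed, Algorithm 1 satisfies*

$$\sup_t\mathsf E_C\{T_{\inf}(t)\}<\infty\iff S_{0,1}(C)<\infty,$$

$$\sup_tR_C(t)<\infty\iff S_{1/2,1}(C)<\infty .$$

*No other rule attains either bound on an additional set of such configurations of positive measure.*

**Remark 1.** The two series involve only the marginal laws of the $X_t$. If all marginals equal $G$, the first converges exactly when $\int\Delta_C^{-2}\,dG<\infty$.

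**Remark 2.** If $\mathsf E_C\{T_{\inf}(t)\}=O(t^a)$ with $0\le a<\alpha$, summation over dyadic blocks gives $\sum_tt^{-\alpha}\mathsf P_C(A_t)<\infty$. Examples 1 and 2 therefore follow once we check that no $C\in\mathcal R$ is $\frac12$-separated.

In Example 1, the terms of $S_{1/2,1}$ have order $1/t$. In Example 2, let $q$ be a continued fraction denominator of $\vartheta$. Every subinterval of $[0,1]$ of length $q^{-1/2}$ contains at least $\sqrt q-3$ of $X_{q+1},\dots,X_{2q}$. For large $q$, these times contribute at least a fixed positive amount to $S_{1/2,1}$.

**Remark 3.** For $\alpha>1/2$, the integral of $S_{\alpha,c}$ over every fiber is finite. Thus Algorithm 1 has $\mathsf E_C\{T_{\inf}(t)\}=O(t^\alpha)$ at almost every $C$ at which the process is evenly distributed. The exponent $1/2$ in the next section is therefore optimal.

## 4. The critical discrepancy

### 4.1. Formulation

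Let $\psi:[1,\infty)\to(0,1]$ be nonincreasing and tend to zero, with $\sqrt t\,\psi(t)$ nondecreasing. Put

$$\beta_p=\frac{p+1}{4p},\qquad g_k=\min\big\{1,\;2^{-k/2}\psi(2^k)^{-2p/(p+1)}\big\}\quad(k\ge0),$$

and define

$$\Sigma_{\inf}(\psi)=\sum_k g_k\sqrt k,\qquad \Sigma_{\rm reg}(\psi)=\sum_k g_k\sqrt{\log(e/g_k)} .$$

For example, suppose $\psi(t)=(\log^a t/t)^{\beta_p}$ for large $t$, with $a>0$. Then $g_k$ has order $k^{-a/2}$. The first series converges exactly when $a>3$, and the second exactly when $a>2$.

### 4.2. Lower bound

**Theorem 4.1** (Excessive evenness). *Suppose $D_t=O(\psi(t))$ with positive probability, and fix any rule.*

(a) *If $\Sigma_{\inf}(\psi)=\infty$, then for almost every $C\in\mathcal R$,*

$$\limsup_{t\to\infty}\frac{\log\mathsf E_C\{T_{\inf}(t)\}}{\log t}\ge\frac12. \tag{4.1}$$

(b) *If $\Sigma_{\rm reg}(\psi)=\infty$, then $R_C(t)\to\infty$ for almost every $C\in\mathcal R$.*

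Near the transition, the allowed discrepancy exceeds the volume of the slab in which the player is uncertain. For $p\ge2$ it does so by a power of $t$. The discrepancy bound therefore cannot guarantee that any one such slab is visited. Appendix C uses a second moment argument over hyperplanes and time scales instead.

### 4.3. Sequences achieving bounded inferior sampling time

**Theorem 4.2** (Sharpness).

(a) *If $\Sigma_{\inf}(\psi)<\infty$, there is a deterministic sequence with $D_t=O(\psi(t))$ for which Algorithm 1 has bounded $\mathsf E_C\{T_{\inf}(t)\}$ at almost every $C\in\mathcal R$.*

(b) *If $\Sigma_{\rm reg}(\psi)<\infty$, there is such a sequence for which Algorithm 1 has bounded regret at almost every $C\in\mathcal R$.*

The exponent $\beta_p$ has a simple explanation. The smallest discrepancy of $n$ points has order $n^{-2\beta_p}$ [2,14]. Discrepancy $\psi(t)$ thus calls for about $\psi(t)^{-2p/(p+1)}$ distinct side observations. A repeatedly used point causes errors when it lies within about $\sqrt{\log t/t}$ of the hyperplane. The product of these two quantities at $t=2^k$ has the order of the $k$th term of $\Sigma_{\inf}$. The construction is in Appendix D.

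## 5. A note on the exceptional configurations

Theorem 1.1 covers every configuration, while Theorem 4.2 omits a null set. The next result shows how small this set can be made.

**Theorem 5.1.** *For a deterministic equidistributed sequence and a rule, let $\mathcal E$ be the set of $C\in\mathcal R$ satisfying (4.1).*

(a) *On every fiber with $v\ne0$, the set $\mathcal E$ contains a dense $G_\delta$ subset of $J_v$. In particular, no rule is uniformly good.*

(b) *If $D_t=O(t^{-\beta})$ with $0<\beta<\beta_p$, then*

$$\dim_{\rm H}\mathcal E\ge 2p+1+\beta/\beta_p .$$

(c) *For each such $\beta$, there is a sequence with $D_t=O(t^{-\beta})$ for which Algorithm 1 has bounded expected inferior sampling time on $\mathcal R$, outside a set of Hausdorff dimension exactly $2p+1+\beta/\beta_p$.*

This dimension tends to the full dimension $2p+2$ as $\beta$ approaches $\beta_p$. The proof is in Appendix E. Table 1 collects the results.

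**Table 1.** Best attainable performance at almost every $C\in\mathcal R$, over all rules and all sequences with $D_t=O(\psi(t))$.

| $\psi(t)$ | Expected inferior sampling time | Regret |
|---|---|---|
| $t^{-\beta}$, $0<\beta<\beta_p$ | bounded outside dimension $2p+1+\beta/\beta_p$ | bounded |
| $(\log^a t/t)^{\beta_p}$, $a>3$ | bounded | bounded |
| $(\log^a t/t)^{\beta_p}$, $2<a\le3$ | upper growth exponent $1/2$ | bounded |
| $(\log^a t/t)^{\beta_p}$, $0<a\le2$ | upper growth exponent $1/2$ | unbounded |

## 6. Conclusions

Even distribution has two effects on a bandit problem. It makes both arms worth pulling, which removes the cost of exploration. On a continuum, it also brings side observations close to the boundary between the arms before that boundary can be learned. In the Gaussian linear model, the two series of Section 4 determine exactly when the second effect becomes unavoidable. Up to logarithmic factors, bounded loss is possible only when the first $t$ side observations need be no more even than $\sqrt t$ optimally placed points.

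## Appendix A. Proof of Theorem 3.1

In all appendices, $K$ denotes a finite constant that may change between occurrences. It does not depend on the time or scale indices.

Fix a fiber, index its configurations by $b$, and put $Z_t=\langle v,X_t\rangle$.

**Lemma A.1.** *For every rule there are signs $s_t\in\{-1,1\}$, measurable functions of the path $X=\{X_\tau\}$, such that for all $b$,*

$$\mathsf P_b(A_t\mid X)\ge\tfrac14e^{-t(b-Z_t)^2}1\{s_t(b-Z_t)>0\}.$$

**Proof.** Fix the path. Set $s_t=1$ if the rule chooses arm 1 at time $t$ with probability at least $1/2$ under the parameter $Z_t$. Otherwise set $s_t=-1$. If $s_t(b-Z_t)>0$, the arm that is inferior under $b$ is chosen with probability at least $1/2$ under $Z_t$.

Let $L$ be the likelihood ratio of the parameter $Z_t$ to the parameter $b$, for the history before time $t$. Under $b$, the factor contributed by a pull of arm 1 has conditional second moment $e^{(b-Z_t)^2}$. A pull of arm 2 contributes the factor 1. Hence $\mathsf E_b\{L^2\mid X\}\le e^{t(b-Z_t)^2}$. The Cauchy–Schwarz inequality gives

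$$\tfrac14\le\mathsf P_b(A_t\mid X)\,\mathsf E_b\{L^2\mid X\}.\qquad\square$$

Let $h(u)=\min(u,1)e^{-u^2}$ for $u>0$, and $h(u)=0$ otherwise. The next lemma is a one-sided, weighted variant of Cassels' lemma on rescaling intervals [6].

**Lemma A.2.** *For any random signs $s_t$, put*

$$H(b)=\sum_t t^{-\alpha}\,\mathsf E\big\{h\big(s_t\sqrt t\,(b-Z_t)\big)\big\}.$$

*Almost every $b$ with $H(b)<\infty$ is $\alpha$-separated.*

**Proof.** Fix $c,M>0$, and choose $\epsilon\in(0,1/2]$ with $8\epsilon^2\le c$. Let $E=\{b:|b|\le M,\ H(b)\le M\}$. For $\rho>0$, let $E_\rho$ consist of the $b\in E$ such that

$$\big|[b-r,b+r]\setminus E\big|\le\epsilon r/6\qquad\text{for all }0<r\le3\rho .$$

By the Lebesgue density theorem, the sets $E_{1/n}$ cover almost all of $E$. It suffices to prove that $S_{\alpha,c}$ is integrable on each nonempty $E_\rho$, and then take countably many $c$ and $M$.

Fix $z\in\mathbb R$, a sign $s$, and $t\ge\rho^{-2}$. With $a=\operatorname{dist}(z,E_\rho)$,

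$$\int_{E_\rho}e^{-ct(b-z)^2}db\le\sqrt{2\pi/(ct)}\;e^{-cta^2/2}. \tag{A.1}$$

If $a>\rho$, this is at most $Ke^{-ct\rho^2/2}$.

If $a\le\rho$, put $r=\max(a,t^{-1/2})\le\rho$, and choose $b_0\in E_\rho$ within $2r$ of $z$. The interval $z+s[\epsilon r,2\epsilon r]$ lies in $[b_0-3r,b_0+3r]$. Its intersection with $E$ therefore has measure at least $\epsilon r/2$. On this interval,

$$h\big(s\sqrt t(b-z)\big)\ge\epsilon e^{-4\epsilon^2tr^2}\ge\epsilon e^{-c(1+ta^2)/2}.$$

Since $r\ge t^{-1/2}$, comparison with (A.1) shows that in both cases

$$\int_{E_\rho}e^{-ct(b-z)^2}db\le K\int_Eh\big(s\sqrt t(b-z)\big)\,db+Ke^{-ct\rho^2/2},$$

with $K$ independent of $z,s,t$.

Substitute $(Z_t,s_t)$, take expectations, multiply by $t^{-\alpha}$ and sum. The right side is finite because $\int_EH\le2M^2$. The finitely many terms with $t<\rho^{-2}$ are also integrable on $E_\rho$. □

**Proof of the theorem.** With the signs of Lemma A.1,

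$$H(b)\le4\sum_tt^{-\alpha}\mathsf P_b(A_t).$$

For $\alpha=1/2$, we also have $H(b)\le4\sup_tR_b(t)$, because $t^{-1/2}\min(\sqrt t|u|,1)\le|u|$. Finally, $H\le S_{\alpha,1}$. Lemma A.2 gives all three assertions almost everywhere on each fiber. Fubini's theorem completes the proof. □

## Appendix B. Proof of Theorem 3.2

We use the following self-normalized bound.

**Lemma B.1** [1, Theorem 1]. *Let $u_\tau\in\mathbb R^d$ be predictable, and let $\varepsilon_\tau$ be adapted and conditionally standard Gaussian. Put $M(t)=\sum_{\tau\le t}u_\tau\varepsilon_\tau$ and $V(t)=\mathrm{Id}+\sum_{\tau\le t}u_\tau u_\tau^{\mathsf T}$. With probability at least $1-\delta$, for all $t$,*

$$M(t)^{\mathsf T}V(t)^{-1}M(t)\le\log\det V(t)+2\log(1/\delta).$$

Let $M_i(t)=\sum_{\tau\le t}1\{\phi_\tau=i\}f_\tau\varepsilon^i_\tau$. Then

$$\hat\theta_i(t)-\theta_i=V_i(t)^{-1}\big(M_i(t)-\theta_i\big). \tag{B.1}$$

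Since $|f_\tau|^2\le d$, we have $\det V_i(t)\le(1+t)^d$. Let $\gamma$ be as in Definition 2.2.

**Argument 1.** *There are at most $4d\log^3(t+2)$ forced pulls up to time $t$.*

Each such pull multiplies one of the two determinants by at least $1+\log^{-2}(t+2)$. Apply the determinant bound and the inequality $\log(1+y)\ge y/2$ for $0\le y\le1$.

**Argument 2.** *There are events $G_t$ with $\sum_t\mathsf P_C(G_t^c)<\infty$ such that, for all large $t$, both arms satisfy $\lambda_{\min}(V_i(t))\ge\gamma t/2$ on $G_t$.*

Let $G_t$ be the event that the bound in Lemma B.1 holds for both arms with $\delta=t^{-2}$, and that both matrices in Definition 2.2 have smallest eigenvalue at least $\gamma t$. The probabilities of the complements are summable.

On $G_t$, at any unforced time $\tau\in[\sqrt t,t]$, (B.1) and the Cauchy–Schwarz inequality give

$$|\langle\hat\theta_i(\tau-1)-\theta_i,f_\tau\rangle|\le\frac{|\theta_i|+\sqrt{(d+2)\log(t+1)}}{\log(\sqrt t+2)}<\frac\gamma2$$

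for large $t$. At such a time, the superior arm is pulled whenever $|\Delta_C(X_\tau)|\ge\gamma$. Discarding the early and forced times, we obtain

$$\lambda_{\min}(V_i(t))\ge\gamma t-d\big(\sqrt t+4d\log^3(t+2)\big)\ge\gamma t/2$$

for large $t$.

**Argument 3.** *There is $c>0$ such that, for all large $t$,*

$$\mathsf P_C(A_t\mid X)\le\mathsf P_C(G_{t-1}^c\mid X)+Ke^{-ct\Delta_C(X_t)^2}. \tag{B.2}$$

On $G_t$, the pull at time $t+1$ is unforced for large $t$, because $f_{t+1}^{\mathsf T}V_i(t)^{-1}f_{t+1}\le2d/(\gamma t)$. If this pull is inferior, one estimated mean is in error by at least $|\Delta_C(X_{t+1})|/2$. By (B.1), some $i$ then satisfies

$$|M_i(t)|+|\theta_i|\ge\frac{\gamma t\,|\Delta_C(X_{t+1})|}{4\sqrt d}.$$

Given $X$, each coordinate of $M_i$ has conditionally Gaussian increments with mean zero and variance at most one. Thus

$$\mathsf P_C(|M_i(t)|\ge y\mid X)\le2d\,e^{-y^2/(2dt)}.$$

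Using $(y-|\theta_i|)_+^2\ge y^2/2-|\theta_i|^2$ and $t\ge(t+1)/2$ gives (B.2), with $c=\gamma^2/(128d^2)$.

The first assertion of the theorem follows by taking expectations in (B.2) and summing with weights $t^{-\alpha}$. For the second, first multiply (B.2) by $|\Delta_C(X_t)|$, which is bounded. Then use $|u|e^{-ctu^2}\le Kt^{-1/2}e^{-ctu^2/2}$. □

## Appendix C. Proof of Theorem 4.1

For a unit vector $\omega$, let $W(\omega,y,r)=\{x:|\langle\omega,x\rangle-y|\le r\}$. Give $S^{p-1}\times\mathbb R$ the product of surface measure and Lebesgue measure, with counting measure on $S^0$.

The key lemma combines the Fourier approach to discrepancy [4] with the $L^2$ approach to projections [11]. The positivity step is a standard majorant argument; see [16].

**Lemma C.1.** *Let $\mu_k$ be probability measures on $\mathbf X$ with $D(\mu_k)\le Kn_k^{-2\beta_p}$, where $n_k\ge1$. Suppose $0<r_{k+1}\le qr_k$ for some $q<1$, and $\sum_kn_kr_k=\infty$. Then*

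$$\sum_kn_k\,\mu_k\big(W(\omega,y,r_k)\big)=\infty$$

*for almost every $(\omega,y)$ with $y\in J_\omega$.*

**Proof.** Put $\nu_k=\mu_k-\lambda$, and write $\hat\nu(\xi)=\int e^{-i\langle\xi,x\rangle}d\nu(x)$.

*Step 1: a spectral bound.* We claim that

$$\int_{|\xi|\le R}|\hat\nu_k(\xi)|^2d\xi\le KR^p/n_k\qquad\text{for every }R>0. \tag{C.1}$$

The function $y\mapsto\nu_k\{x:\langle\omega,x\rangle\le y\}$ is bounded in absolute value by $D(\mu_k)$. It vanishes outside an interval of length $\sqrt p$, and its Fourier transform at $u\neq0$ is $\hat\nu_k(u\omega)/(iu)$. By Plancherel's theorem,

$$\int_{\mathbb R}|\hat\nu_k(u\omega)|^2u^{-2}du\le KD(\mu_k)^2 .$$

Polar coordinates now give

$$\int_{|\xi|\le R}|\hat\nu_k|^2\le KR^{p+1}D(\mu_k)^2\le K(R^p/n_k)^{(p+1)/p}.$$

This proves (C.1) for $R\le\rho:=n_k^{1/p}$. Since $\hat\lambda\in L^2$, it also gives $\int_{|\xi|\le\rho}|\hat\mu_k|^2\le K$.

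For larger $R$, let $B$ be the ball of radius $\rho/2$ about the origin, and put $\chi=(1_B*1_B)/|B|$. Then

$$2^{-p}1_B\le\chi\le1_{\{|\xi|\le\rho\}},\qquad\hat\chi\ge0 .$$

Since $\mu_k$ is a positive measure, every $\xi_0$ satisfies

$$\begin{aligned}\int\chi(\xi-\xi_0)|\hat\mu_k(\xi)|^2d\xi&=\iint e^{-i\langle\xi_0,x-x'\rangle}\hat\chi(x-x')\,d\mu_k(x)\,d\mu_k(x')\\&\le\int\chi(\xi)|\hat\mu_k(\xi)|^2d\xi\le K.\end{aligned}$$

Thus the integral of $|\hat\mu_k|^2$ over any ball of radius $\rho/2$ is at most $K$. A ball of radius $R>\rho$ is covered by $K(R/\rho)^p$ such balls. Using $\hat\lambda\in L^2$ once more proves (C.1).

*Step 2: correlations between scales.* Define

$$U_k(\omega,y)=n_k\nu_k(W(\omega,y,r_k)),\qquad a_k=n_kr_k .$$

The Fourier transform of $U_k$ in $y$ is $2n_k\hat\nu_k(u\omega)\sin(r_ku)/u$. For $j\ge k$, Plancherel's theorem and polar coordinates bound the inner product in $L^2(S^{p-1}\times\mathbb R)$ by

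$$|\langle U_j,U_k\rangle|\le Kn_jn_k\int_{\mathbb R^p}|\hat\nu_j||\hat\nu_k|\min(r_j,|\xi|^{-1})\min(r_k,|\xi|^{-1})\,|\xi|^{1-p}d\xi .$$

Apply the Cauchy–Schwarz inequality and (C.1) on each annulus $R/2<|\xi|\le R$, for $R\in2^{\mathbb Z}$. This gives

$$|\langle U_j,U_k\rangle|\le K\sqrt{n_jn_k}\sum_{R\in2^{\mathbb Z}}R\min(r_j,R^{-1})\min(r_k,R^{-1}).$$

The ranges $R\le1/r_k$ and $R>1/r_j$ each contribute at most $2r_j$ to the sum. Each intermediate term equals $r_j$. Hence

$$|\langle U_j,U_k\rangle|\le K\sqrt{n_jn_k}\;r_j\Big(1+\log\frac{r_k}{r_j}\Big)\le K\sqrt{a_ja_k}\;q^{(j-k)/4}.$$

*Step 3: divergence.* Let $\sigma_N=\sum_{k\le N}a_k$, which tends to infinity. Step 2 and $2\sqrt{a_ja_k}\le a_j+a_k$ yield

$$\Big\|\sum_{k\le N}U_k\Big\|_2^2\le K\sigma_N .$$

So $\sigma_N^{-1}\sum_{k\le N}U_k$ tends to zero in $L^2$, and almost everywhere along a subsequence.

If $y\in J_\omega$, the hyperplane $\langle\omega,x\rangle=y$ meets the interior of the cube. There is then $\kappa>0$, depending on $(\omega,y)$, with $\lambda(W(\omega,y,r_k))\ge\kappa r_k$ for all $k$. For almost every such pair, along the subsequence,

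$$\sum_{k\le N}n_k\mu_k(W(\omega,y,r_k))\ge(\kappa-o(1))\sigma_N\to\infty.\qquad\square$$

**Proof of the theorem.** For $\alpha\in[0,1/2]$, set

$$n_k=2^{k/2}g_k,\qquad m_k=\frac{2^{k(1-\alpha)}}{n_k},\qquad r_k=2^{-k/2}\sqrt{\log(em_k)} . \tag{C.2}$$

The sequence $n_k$ is nondecreasing, and $1\le n_k\le2^{k/2}$. Hence $m_k\ge1$ and $m_{k+1}\le2m_k$, which give

$$r_{k+1}/r_k\le\sqrt{(1+\log2)/2}<1 .$$

For $\alpha=1/2$, we have $\sum_kn_kr_k=\Sigma_{\rm reg}(\psi)$. For $\alpha<1/2$, we have $2^{k(1/2-\alpha)}\le m_k\le2^k$. In that case $\sum_kn_kr_k$ converges exactly when $\Sigma_{\inf}(\psi)$ does.

Suppose $\sum_kn_kr_k=\infty$, and fix a path with $D_t=O(\psi(t))$. Let $\mu_k$ be its empirical measure on the block $\mathcal B_k=\{t:2^k<t\le2^{k+1}\}$. Then

$$D(\mu_k)\le2D_{2^{k+1}}+D_{2^k}\le K\psi(2^k)\le Kn_k^{-2\beta_p}. \tag{C.3}$$

For $C\in\mathcal R$, write $W_k=W(v/|v|,b/|v|,r_k)$. By Lemma C.1 and polar coordinates in $v$, we have $\sum_kn_k\mu_k(W_k)=\infty$ for almost every $C\in\mathcal R$.

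Take $c=1/(2|v|^2)$. If $t\in\mathcal B_k$ and $X_t\in W_k$, then $ct\Delta_C(X_t)^2\le2^kr_k^2=\log(em_k)$. Therefore

$$\sum_tt^{-\alpha}e^{-ct\Delta_C(X_t)^2}\ge\sum_k\frac{2^{-(k+1)\alpha}\,2^k\mu_k(W_k)}{em_k}=\frac{2^{-\alpha}}e\sum_kn_k\mu_k(W_k)=\infty .$$

By Fubini's theorem, for almost every $C\in\mathcal R$ this divergence occurs with positive probability. Such a configuration is not $\alpha$-separated.

Taking $\alpha=1/2$ and applying Theorem 3.1(b) proves (b). Taking rational $\alpha\uparrow1/2$ and applying Theorem 3.1(a) and Remark 2 proves (a). □

## Appendix D. Proof of Theorem 4.2

**Lemma D.1.** *For every $n\ge1$, there is an $n$-point subset of $\mathbf X$ whose empirical measure has discrepancy at most $Kn^{-2\beta_p}$.*

**Proof.** For $p=1$, use equally spaced points. For $p\ge2$, Matoušek [14] proved that any $m$ points in $\mathbb R^p$ can be two-colored so that the color counts in every half-space differ by at most $Km^{1/2-1/(2p)}$.

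We apply the usual halving argument. If $m$ is even, recoloring at most that many points makes the two classes equal in size. Keeping one class changes the empirical measure of every half-space by at most $Km^{-2\beta_p}$.

Start with $2^jn$ points of discrepancy at most $n^{-2\beta_p}$, which exist for large $j$. Halve $j$ times. The errors form a geometric series with sum at most $Kn^{-2\beta_p}$. □

**Construction.** Use (C.2), with $\alpha=0$ for (a) and $\alpha=1/2$ for (b). In either case $\sum_kn_kr_k<\infty$. Let $P_k$ be a set of $\lceil n_k\rceil$ points from Lemma D.1. During $\mathcal B_k$, let $X_t$ cycle through $P_k$. Choose $X_1$ arbitrarily.

**Discrepancy.** Since $g_k\le n_kr_k\to0$, we have $n_k^{-2\beta_p}=\psi(2^k)$ for large $k$. This identity is all that the discrepancy estimate needs, so the estimate also covers Example 3 for every $a>0$.

For $t\in\mathcal B_k$, separating complete from incomplete cycles gives

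$$tD_t\le1+\sum_{j\le k}\big(K2^jn_j^{-2\beta_p}+2n_j\big)\le K\sum_{j\le k}2^j\psi(2^j)\le Kt\psi(t).$$

Here we used $n_j\le2^{j/2}$ and the monotonicity of $\sqrt t\,\psi(t)$. In particular, the sequence is evenly distributed at every $C\in\mathcal R$.

**Separation.** Fix a fiber. Each point of $P_k$ is used at most $2^{k+1}/n_k$ times in $\mathcal B_k$. This block therefore contributes at most

$$2m_k\sum_{z\in P_k}e^{-2^k(b-\langle v,z\rangle)^2} \tag{D.1}$$

to $S_{\alpha,1}$.

The set $Q_k$ of $b$ within $r_k$ of some $\langle v,z\rangle$, $z\in P_k$, has measure at most $4n_kr_k$. By the Borel–Cantelli lemma, almost every $b$ lies in only finitely many $Q_k$. The integral of (D.1) over the complement of $Q_k$ is at most

$$4m_kn_k\int_{|u|>r_k}e^{-2^ku^2}du\le4m_kn_k\sqrt\pi\,2^{-k/2}e^{-2^kr_k^2}\le4g_k,$$

which is summable. Thus $S_{\alpha,1}<\infty$ almost everywhere. Theorems 3.1(c) and 3.2 finish the proof. □

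## Appendix E. Proof of Theorem 5.1

We use two results on Hausdorff measure $\mathcal H^u$.

*Mass transference* [5, Theorem 2]. Let $0<u<1$, and let $I_n$ be closed intervals with radii $\rho_n\to0$. Suppose almost every point of an open interval $J$ belongs to infinitely many of the concentric intervals with radii $\rho_n^u$. Then $\mathcal H^u(J\cap\limsup I_n)=\infty$. The cited statement has $J=\mathbb R$. The version for $J$ follows by adding intervals centered outside $J$, with radii tending to zero, that cover its complement infinitely often.

*Slicing* [15, Theorem 7.7]. If $E\subset\mathbb R^m\times\mathbb R$ has sections $E_y$, then the upper integral $\int^*\mathcal H^u(E_y)\,dy$ is at most $K\mathcal H^{m+u}(E)$.

Fix a fiber with $v\ne0$, and let $\delta_k=2^{-k/2}$ for $k\ge1$. Call a grid interval $[j\delta_k,(j+1)\delta_k]$ *crowded* if it contains $Z_t$ for at least $2^{k/2}/k^3$ times $t\in\mathcal B_k$. At least half of these times share a sign $s_t$ from Lemma A.1. Call the adjacent open grid interval on that side *bad*, at level $k$.

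For $b$ in this bad interval, those times satisfy $0<s_t(b-Z_t)<2\delta_k$. Lemma A.1 gives

$$\mathsf E_b\{T_{\inf}(2^{k+1})\}\ge\frac{e^{-8}\,2^{k/2}}{8k^3}.$$

Each level has finitely many bad intervals. Hence every $b\in J_v$ lying in infinitely many bad intervals belongs to $\mathcal E$.

**Proof of (a).** The first inequality in (C.3) shows that $D(\mu_k)\to0$. Every open subinterval of $J_v$ therefore contains $Z_t$ for a fixed positive fraction of $t\in\mathcal B_k$, for all large $k$. It meets at most $K2^{k/2}$ grid intervals, so one of them is crowded.

Consequently, for every $k_0$, the bad intervals of levels $k\ge k_0$ cover an open dense subset of $J_v$. Baire's theorem gives (a). □

**Proof of (b).** Put $\eta=\beta/\beta_p\in(0,1)$. By (C.3), Lemma C.1 applies with $n_k=\delta_k^{-\eta}$ and $r_k=\delta_k^{\eta}$. Its divergent series has infinitely many terms exceeding $k^{-2}$.

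Thus, on almost every fiber and for almost every $b\in J_v$, there are infinitely many $k$ such that

$$\#\{t\in\mathcal B_k:|Z_t-b|\le|v|r_k\}\ge2^kr_k/k^2 .$$

These values of $Z_t$ lie in at most $Kr_k/\delta_k$ grid intervals. One of the intervals contains at least $2^{k/2}/(Kk^2)$ of them, and is crowded when $k$ is large. So $b$ lies within $K\delta_k^\eta$ of the center of a bad interval of level $k$, for infinitely many $k$.

The closed middle half of such a bad interval has radius $\delta_k/4$. For $0<u<\eta$, we eventually have $(\delta_k/4)^u>K\delta_k^\eta$. Mass transference, applied to the middle halves, shows that the section of $\mathcal E$ has infinite $\mathcal H^u$ measure on almost every fiber.

The fibers are indexed by $(\theta_2,v)\in\mathbb R^{2p+1}$. Slicing gives $\dim_{\rm H}\mathcal E\ge2p+1+u$. Let $u\uparrow\eta$. □

**Proof of (c).** Use the sequence of Appendix D with $\psi(t)=t^{-\beta}$, so that $|P_k|\le2\delta_k^{-\eta}$.

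Suppose $C\in\mathcal R$ satisfies $|\Delta_C(z)|>k\delta_k$ for all $z\in P_k$ and all large $k$. Then the $k$th block contributes at most $2^ke^{-ck^2}$ to $S_{0,c}(C)$ for large $k$. So $C$ is $0$-separated, and Theorem 3.2 gives bounded expected inferior sampling time.

Every exceptional configuration therefore lies in one of the slabs $\{C:|\Delta_C(z)|\le k\delta_k\}$, $z\in P_k$, for infinitely many $k$. The linear functional $C\mapsto\Delta_C(z)$ has norm at least one. Within a fixed bounded set, each slab is thus covered by $K(k\delta_k)^{-(2p+1)}$ balls of radius $k\delta_k$. Since

$$\sum_k\delta_k^{-\eta}(k\delta_k)^u<\infty\qquad\text{for every }u>\eta,$$

the exceptional set has dimension at most $2p+1+\eta$. It contains $\mathcal E$, so (b) gives equality. □

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári, Improved algorithms for linear stochastic bandits, Adv. Neural Inf. Process. Syst. 24 (2011) 2312–2320.

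[2] R. Alexander, Geometric methods in the study of irregularities of distribution, Combinatorica 10 (1990) 115–136.

[3] H. Bastani, M. Bayati, K. Khosravi, Mostly exploration-free algorithms for contextual bandits, Management Sci. 67 (2021) 1329–1349.

[4] J. Beck, W.W.L. Chen, Irregularities of Distribution, Cambridge University Press, Cambridge, 1987.

[5] V. Beresnevich, S. Velani, A mass transference principle and the Duffin–Schaeffer conjecture for Hausdorff measures, Ann. of Math. 164 (2006) 971–992.

[6] J.W.S. Cassels, Some metrical theorems in Diophantine approximation. I, Proc. Cambridge Philos. Soc. 46 (1950) 209–218.

[7] N. Cesa-Bianchi, C. Gentile, F. Orabona, Robust bounds for classification via selective sampling, in: Proc. 26th Int. Conf. Machine Learning, 2009.

[8] A. Goldenshluger, A. Zeevi, Woodroofe's one-armed bandit problem revisited, Ann. Appl. Probab. 19 (2009) 1603–1633.

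[9] A. Goldenshluger, A. Zeevi, A linear response bandit problem, Stoch. Syst. 3 (2013) 230–261.

[10] B. Hao, T. Lattimore, C. Szepesvári, Adaptive exploration in linear contextual bandit, in: Proc. 23rd Int. Conf. Artificial Intelligence and Statistics, 2020.

[11] R. Kaufman, On Hausdorff dimension of projections, Mathematika 15 (1968) 153–155.

[12] T.L. Lai, H. Robbins, Asymptotically efficient adaptive allocation rules, Adv. in Appl. Math. 6 (1985) 4–22.

[13] L. Le Cam, On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates, Univ. California Publ. Statist. 1 (1953) 277–330.

[14] J. Matoušek, Tight upper bounds for the discrepancy of half-spaces, Discrete Comput. Geom. 13 (1995) 593–601.

[15] P. Mattila, Geometry of Sets and Measures in Euclidean Spaces, Cambridge University Press, Cambridge, 1995.

[16] H.L. Montgomery, Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis, Amer. Math. Soc., Providence, RI, 1994.

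[17] M. Papini, A. Tirinzoni, M. Restelli, A. Lazaric, M. Pirotta, Leveraging good representations in linear contextual bandits, in: Proc. 38th Int. Conf. Machine Learning, 2021.

[18] C.-C. Wang, S.R. Kulkarni, H.V. Poor, Arbitrary side observations in bandit problems, Adv. in Appl. Math. 34 (2005) 903–938.

[19] C.-C. Wang, S.R. Kulkarni, H.V. Poor, Bandit problems with side observations, IEEE Trans. Automat. Control 50 (2005) 338–355.

[20] M. Woodroofe, A one-armed bandit problem with a concomitant variable, J. Amer. Statist. Assoc. 74 (1979) 799–806.
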